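# Bandit Learnability Beyond ℵ_ω: Higher Thresholds and the Singular Cardinals Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Yang (2023) constructed a noise-free bandit problem whose learnability is independent of ZFC. Their class is learnable exactly when the continuum $\mathfrak c$ is smaller than $\aleph_\omega$, a threshold inherited from EMX learning. We show that undecidability in their model extends beyond this threshold.

We define explicit, Borel-parametrized classes $\mathcal F_1,\mathcal F_2,\dots$ of reward functions on $\mathbb R$. We prove in ZFC that $\mathcal F_2$ is learnable if and only if, for all but finitely many infinite cardinals $\kappa<\mathfrak c$, the countable subsets of $\kappa$ have a cofinal family of size at most $\kappa$. Consequently, if a supercompact cardinal is consistent, learnability of $\mathcal F_2$ remains undecidable after adding the axiom $\mathfrak c=\aleph_{\omega\cdot2+1}$. Some large cardinal assumption is necessary here: under that axiom, non-learnability implies that $0^\sharp$ exists. Under a covering hypothesis, which holds whenever $0^\sharp$ does not exist, we also show that $\mathcal F_t$ is learnable if and only if $\mathfrak c<\aleph_{\omega^t}$. Assuming only the consistency of ZFC, this gives infinitely many pairwise inequivalent undecidable bandit problems.

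**Keywords:** Bandits, Learnability, Undecidability, Sample Compression, PCF Theory, Large Cardinals

## 1. Introduction

A noise-free bandit problem consists of a set $\mathcal X$ of arms and a class $\mathcal F$ of functions $\mathcal X\to[0,1]$. An unknown $f\in\mathcal F$ is fixed, and pulling an arm $x$ reveals $f(x)$. The class is *learnable* if, for each $\epsilon>0$, some randomized algorithm makes a bounded number $M(\epsilon)$ of pulls and returns $\hat x$ with $\mathbb E f(\hat x)\ge\sup_x f(x)-\epsilon$, for every $f\in\mathcal F$.

Hanneke and Yang (2023) showed that ZFC need not decide whether a given class is learnable. They built a bandit problem equivalent to the EMX problem of Ben-David, Hrubeš, Moran, Shpilka, and Yehudayoff (2019). There, a learner sees samples from a discrete distribution on the reals and must cover most of its mass by a finite set. This is possible exactly when $\mathfrak c<\aleph_\omega$, where $\mathfrak c=2^{\aleph_0}$.

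The bandit algorithm in that construction essentially collects an i.i.d. sample whose size is fixed in advance. But a bandit algorithm can also use one answer to decide how large an experiment its next arm should perform. This suggests the following question.

> Can interaction make bandit learnability depend on more of set theory than the position of the continuum relative to $\aleph_\omega$?

The question is meaningful only for explicit classes, since any sentence can be built into a definition by cases. Our classes are given by a fixed Borel set of parameters and a fixed Borel evaluation map.

**Main Result and Interpretation:** We add to the EMX problem one preliminary experiment, which reveals a countable superset of a small part of the data. In the absence of large cardinals, this moves the threshold from $\aleph_\omega$ to $\aleph_{\omega^2}$. In general, learnability becomes equivalent to a weak form of the singular cardinals hypothesis below the continuum. Adding further experiments of the same kind gives a hierarchy of thresholds.

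### 1.1. Main Results

For an infinite cardinal $\kappa$, let $\operatorname{cov}(\kappa)$ be the least size of a *cofinal* family of countable subsets of $\kappa$: that is, every countable subset of $\kappa$ is contained in a member of the family. Write $\kappa^{+\alpha}$ for the $\alpha$-th cardinal after $\kappa$. Subscripts use ordinal arithmetic. We consider the following hypothesis.

> **(H)** Every singular cardinal $\mu<\min(\mathfrak c,\aleph_{\omega^\omega})$ satisfies $\operatorname{cov}(\mu)<\mu^{+\omega}$.

The hypothesis is automatic when $\mathfrak c<\aleph_{\omega\cdot2}$. It also holds whenever $0^\sharp$ does not exist, so its failure has large cardinal strength. The classes $\mathcal F_t$ are defined in Section 3.

**Theorem 1** *ZFC proves that the following are equivalent.*

1. *$\mathcal F_2$ is learnable.*
2. *$\operatorname{cov}(\kappa)\le\kappa$ for all but finitely many infinite cardinals $\kappa<\mathfrak c$.*
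3. *$\mathfrak c<\aleph_{\omega^2}$ and* (H) *holds.*

**Theorem 2** *Assume* (H), *and let $t\ge1$ be an integer. Then $\mathcal F_t$ is learnable if and only if $\mathfrak c<\aleph_{\omega^t}$.*

In both theorems, the learnable case has query complexity $O(1/\epsilon)$. In the other case, no finite number of queries suffices for any $\epsilon<1/4$.

**Corollary 3** *If ZFC is consistent, then for every $t\ge0$ it has a model in which $\mathcal F_s$ is learnable exactly for $s>t$.*

Thus, even after we adopt the non-learnability of $\mathcal F_1,\dots,\mathcal F_t$ as axioms, learnability of $\mathcal F_{t+1}$ is undecidable. Prescribing the value of the continuum need not settle the question either.

**Corollary 4** *Let $T$ be the theory* ZFC $+\ \mathfrak c=\aleph_{\omega\cdot2+1}$.

1. *If ZFC is consistent with a supercompact cardinal, then learnability of $\mathcal F_2$ is independent of $T$.*
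2. *$T$ proves that if $\mathcal F_2$ is not learnable, then $0^\sharp$ exists.*

All four statements also hold for no-regret learnability, which is equivalent to learnability by Theorem 2 of Hanneke and Yang (2023).

### 1.2. Comparison to Other Work on Learnability and Set Theory

The threshold $\aleph_\omega$ comes from a theorem of Kuratowski (1951), as Hart (2019) explains. Besides bandits, the EMX result has been transferred to class-ratio learning (Fish and Reyzin, 2020) and proper multiclass learning (Asilis et al., 2025). Ben-David, Mansouri, and Mehrotra (2026) obtain independence for deterministic proper positive-only learning by a different route. Their domain has size $\aleph_\omega$, and their lower bound applies the Erdős–Rado theorem at $\beth_\omega$.

Large cardinals appear in the work of Hanneke, Kontorovich, Sabato, and Weiss (2021) and Pestov (2020) on universal consistency. There they govern whether an unlearnable metric space exists. In Corollary 4, both the learning problem and the size of the continuum are fixed. We know of no earlier use of pcf theory to determine learnability.

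Within the bandit literature, Hanneke and Wang (2025) characterize learnability under arbitrary noise, and Brukhim, Pacchiano, Dudík, and Schapire (2025) rule out dimensions of finite character. Our examples, like that of Hanneke and Yang, use noise-free rewards and allow algorithms to depend on the rewards in an arbitrary way.

## 2. Outline of the Proofs

An instance of $\mathcal F_2$ is a table of reals with $d$ rows. Its columns are divided into blocks, and block $n$ has $dn$ columns. Each row also has a *catalogue*, which is a sequence containing all its entries. One query reveals either one catalogue or $n$ columns of block $n$. The learner must cover most of one block, of its own choice, by a finite set.

If a row lies in a known set of size $\aleph_k$, then about $k/\epsilon$ random entries suffice to cover most of it. One query to a large enough block supplies these entries, however large $k$ is. The learner therefore needs only to find, from a few catalogues, compression schemes of *some* finite size for most of the other catalogues. We show that passing from $\kappa$ to $\kappa^+$ requires no additional catalogues. Passing a singular cardinal $\mu$ requires finitely many, provided $\operatorname{cov}(\mu)<\mu^{+\omega}$.

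For the lower bound, each catalogue must contain arbitrarily large finite sets whose elements cannot be predicted from one another, even given the other catalogues. We choose the catalogues from families of increasing cardinality, starting with the largest. The main difficulty is to keep these families small. Under (H), cofinal families suffice. Without (H), we combine Shelah's scales with club guessing.

### 2.1. Outline of the Paper

Section 3 defines the classes. Sections 4 and 5 prove the two directions of Theorem 2. Section 6 proves Theorem 1 and the corollaries, and Section 7 lists open problems.

## 3. The Function Classes

An algorithm with budget $M$ specifies a random arm $X(\rho)$ for every reward sequence $\rho$ of length at most $M$, all on one probability space. It pulls $X(\rho)$ after receiving $\rho$, except that it returns this arm when $\rho$ has length $M$. As in Hanneke and Yang (2023), the algorithm is also defined on inconsistent reward sequences, and no regularity in $\rho$ is required.

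Our lower bounds need only that each $X(\rho)$ is a random variable for the Borel $\sigma$-algebra on the arms. Our algorithms make only finitely supported random choices. The results therefore hold for every $\sigma$-algebra between the Borel sets and the power set.

**Objects.** Put $R_0=[0,1]$ and $R_{s+1}=R_s^{\mathbb N}$. We regard these Polish spaces as disjoint and call their members *objects*. An object in $R_{s+1}$ is a sequence whose *terms* lie in $R_s$.

**Instances.** Fix $t\ge1$, and write $[k]=\{1,\dots,k\}$. A *shape* is a sequence $n=(n_1,\dots,n_l)$ of positive integers with $1\le l\le t$ and $n_1=1$. Given an integer $d\ge1$, a *node* is a pair $(n,i)$ with
$$i\in Q(n):=[dn_1]\times\dots\times[dn_l].$$
Its *depth* is $l$ and its *level* is $n_l$. For $l\ge2$, its *parent* is obtained by deleting the last entries of $n$ and $i$. The $d$ nodes of depth $1$ are the *roots*, and the nodes of depth $t$ are the *leaves*.

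An *instance* consists of $d$ and a label $z(\nu)\in R_{t-l}$ for every node $\nu$ of each depth $l$. We require that each non-root label be a term of its parent's label.

**Arms and rewards.** Fix a Borel injection that codes finite lists of pairs (integer tuple, object) by numbers in $[0,1/2]$. There are three kinds of arms.

- A single arm $\star$ has reward $1/(2d)$.
- A *probe* $(n,I)$ consists of a shape $n=(n_1,\dots,n_l)$ and a set $I$ of at most $n_l$ positive integers. It *reveals* the nodes $(n,i)$ with $i_l\in I$. Its reward is the code of the lexicographic list of the corresponding pairs $(i,z(n,i))$.
- An *answer* $(n,W)$ consists of a shape of length $t$ and a finite set $W\subseteq R_0$. Its reward is the fraction of $i\in Q(n)$ with $z(n,i)\in W$.

Let $\mathcal F_t$ be the set of reward functions of all instances. Each has maximum $1$. The arms form an uncountable standard Borel space, which we may identify with $\mathbb R$. The instances form a Borel set, and the reward is jointly Borel in the instance and the arm.

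We use the following standard facts.

- The function $\operatorname{cov}$ is monotone, and $\operatorname{cov}(\kappa^+)\le\max(\kappa^+,\operatorname{cov}(\kappa))$.
- If $\kappa\le\mathfrak c$, then $\operatorname{cov}(\kappa)\le\mathfrak c$.
- If $\mu$ is singular of countable cofinality, then $\operatorname{cov}(\mu)>\mu$ and $\mu\ne\mathfrak c$.

## 4. Learning Below the Threshold

### 4.1. Compression Schemes of Higher Order

We iterate the monotone compression schemes of Ben-David et al. (2019), so that the output of a reconstruction map is itself a scheme.

**Definition 5** *A* $0$-scheme *is a finite set $W\subseteq R_0$. It* handles *$x\in R_0$ if $x\in W$.*

*An* $(s+1)$-scheme *is a pair $(k,\eta)$, where $k\ge0$ is an integer and $\eta$ assigns an $s$-scheme to each subset of $R_s$ of size at most $k$. It* handles *$y\in R_{s+1}$ if every finite set $S$ of terms of $y$ has a subset $u$, with $|u|\le k$, such that $\eta(u)$ handles every member of $S$.*

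Finitely many $s$-schemes have a *join*, which handles everything that any one of them handles. For $s=0$, take their union. For schemes $(k_j,\eta_j)$, take $k=\max_j k_j$ and let $\eta(u)$ be the join of those $\eta_j(u)$ that are defined.

**Lemma 6** *If some $t$-scheme handles every member of $R_t$, then $\mathcal F_t$ is learnable with $O(1/\epsilon)$ queries.*

**Proof** We begin with the usual leave-one-out bound for compression. Suppose $(k,\eta)$ handles $y$, and let $x_0,\dots,x_m$ be i.i.d. from a finitely supported distribution on the terms of $y$. Define the scheme *fitted* to $x_1,\dots,x_m$ as the join of all $\eta(u)$ with $u\subseteq\{x_1,\dots,x_m\}$ and $|u|\le k$.

For each outcome, some set $J$ of at most $k$ indices has the property that $\eta(\{x_j:j\in J\})$ handles all $m+1$ points. For $j\notin J$, the scheme fitted to the other $m$ points handles $x_j$. By exchangeability,
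$$\mathbb P(\text{the fitted scheme does not handle }x_0)\le\frac{k}{m+1}.\tag{1}$$

The algorithm first pulls $\star$ to learn $d$. It then builds a shape one entry at a time, assigning a scheme to every node of the current shape.

At depth $1$, let $(k,\eta)$ be the given $t$-scheme, and put $m=\lceil t(k+1)/\epsilon\rceil$. Probe $m$ independent uniformly random roots, and assign the fitted $(t-1)$-scheme to every root.

Suppose the nodes $\nu$ of shape $(n_1,\dots,n_{l-1})$ have schemes $(k_\nu,\eta_\nu)$, where $l\le t$. Put
$$n_l=\lceil t(1+\max_\nu k_\nu)/\epsilon\rceil.$$
Draw $n_l$ independent uniform indices from $[dn_l]$, let $I$ be their set, and pull $((n_1,\dots,n_l),I)$. For each $\nu$, fit $(k_\nu,\eta_\nu)$ to the labels of its revealed children. Assign the result to all its children of level $n_l$.

Consider the expected fraction of nodes of the current shape whose label is not handled by their scheme. By (1), applied conditionally on the earlier draws, this is at most $\epsilon/t$ at depth $1$ and increases by at most $\epsilon/t$ at each further depth. At depth $t$, the schemes are finite sets. Return the answer consisting of the final shape and their union. Its expected reward is at least $1-\epsilon$, and we have made $m+t$ queries. ∎

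### 4.2. Existence of Schemes

For $A\subseteq R_0$, put $R_0(A)=A$ and $R_{s+1}(A)=R_s(A)^{\mathbb N}$. Write $A\le_s B$ if there are a map $\varphi:R_s(A)\to R_s(B)$ and a map $\psi$ from $s$-schemes to $s$-schemes such that
$$\sigma\text{ handles }\varphi(x)\quad\Longrightarrow\quad\psi(\sigma)\text{ handles }x.$$
This relation is transitive.

**Lemma 7** *Suppose that sets $A_u\subseteq A$, with $A_u\le_s B$, are given for all $u\subseteq R_s(A)$ of size at most $k$. Suppose that every finite $S\subseteq R_s(A)$ has such a subset $u$ with $S\subseteq R_s(A_u)$. Then $A\le_{s+1}B$. In particular, taking $k=0$ shows that $A\le_sB$ implies $A\le_{s+1}B$.*

**Proof** Let $\varphi_u,\psi_u$ witness $A_u\le_sB$. For $y\in R_{s+1}(A)$, let $\varphi(y)$ enumerate all $\varphi_u(x)$ such that $u$ is a set of at most $k$ terms of $y$ and $x$ is a term of $y$ lying in $R_s(A_u)$. These objects form a nonempty countable set.

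Given an $(s+1)$-scheme $(k',\eta)$, put $\psi(k',\eta)=(k+k',\eta')$. Here $\eta'(v)$ is the join of
$$\psi_u\big(\eta(\varphi_u[u'])\big)$$
over all $u\subseteq v\cap R_s(A)$ and $u'\subseteq v\cap R_s(A_u)$ with $|u|\le k$ and $|u'|\le k'$.

Suppose $(k',\eta)$ handles $\varphi(y)$, and let $S$ be a finite set of terms of $y$. Choose $u\subseteq S$ as in the hypothesis. Then $\varphi_u[S]$ is a finite set of terms of $\varphi(y)$. So there is $u'\subseteq S$ of size at most $k'$ such that $\eta(\varphi_u[u'])$ handles all of $\varphi_u[S]$. It follows that $\eta'(u\cup u')$ handles all of $S$. ∎

**Lemma 8** *Assume* (H) *and $\mathfrak c<\aleph_{\omega^\omega}$. If $A,B\subseteq R_0$ satisfy $|B|=\aleph_\beta$ and $|A|<\aleph_{\beta+\omega^s}$, then $A\le_sB$.*

**Proof** We use induction on $s$, for all $\beta$ at once. For $s=0$, let $\varphi$ be an injection and let $\psi$ take preimages.

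Assume the statement for $s$. We first prove $A\le_{s+1}B$ when $|A|=\mu:=\aleph_{\beta+\omega^s}$. There are an integer $l\ge0$ and a family $\mathcal D$ of at most $\mu^{+l}$ countable subsets of $A$ such that each $x\in R_s(A)$ lies in $R_s(D_x)$ for some $D_x\in\mathcal D$. For $s=0$, take the singletons. For $s\ge1$, the cardinal $\mu$ is singular and each object involves only countably many reals, so (H) supplies $\mathcal D$.

We apply Kuratowski's descent to $\mathcal D$. Fix a well-order of least possible type on every subset of $\mathcal D$, and let $\mathcal S\subseteq\mathcal D$ be finite and nonempty. Start with $\mathcal D$. While the current set has size at least $\mu$, replace it by its initial segment ending at the largest member of $\mathcal S$. Each step lowers the cardinality, so there are at most $l+1$ steps. The final set contains $\mathcal S$, has size less than $\mu$, and is determined by the sequence of endpoints.

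For $u\subseteq R_s(A)$ with $|u|\le l+1$, only finitely many final sets arise from endpoints in $\{D_x:x\in u\}$. Let $A_u$ be the union of all their members. Then $|A_u|<\mu$, so $A_u\le_sB$ by induction. Given a finite $S\subseteq R_s(A)$, the descent for $\{D_x:x\in S\}$ provides $u\subseteq S$ with $S\subseteq R_s(A_u)$. Lemma 7 gives $A\le_{s+1}B$.

For a general $A$ with $|A|<\aleph_{\beta+\omega^{s+1}}$, take the least $j\ge0$ with $|A|<\aleph_{\beta+\omega^s\cdot(j+1)}$. Put $B_0=B$, and choose $B_i\subseteq A$ of size $\aleph_{\beta+\omega^s\cdot i}$ for $1\le i\le j$. Then
$$A\le_sB_j\le_{s+1}\dots\le_{s+1}B_0,$$
and hence $A\le_{s+1}B$. ∎

**Theorem 9** *If* (H) *holds and $\mathfrak c<\aleph_{\omega^t}$, then $\mathcal F_t$ is learnable with $O(1/\epsilon)$ queries.*

**Proof** Let $B=\{b_1,b_2,\dots\}\subseteq R_0$ be countably infinite. A $1$-scheme with $\eta(\{b_j\})=\{b_1,\dots,b_j\}$ handles all of $R_1(B)$. If $\sigma$ handles all of $R_s(B)$, then the scheme with $k=0$ and $\eta(\emptyset)=\sigma$ handles all of $R_{s+1}(B)$. So some $t$-scheme handles all of $R_t(B)$. By Lemma 8, $R_0\le_tB$, so some $t$-scheme handles all of $R_t$. Apply Lemma 6. ∎

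## 5. Non-Learnability Above the Threshold

### 5.1. Free Objects Defeat Every Algorithm

A *predictor* $G$ assigns a countable subset of $R_0$ to every finite set of objects. A *context* is a countable set $\Gamma$ of objects. Let $\Gamma^\downarrow$ be its closure under taking terms, and put
$$G^*(\Gamma)=\bigcup\{G(v):v\subseteq\Gamma^\downarrow\text{ finite}\}.$$
This set is countable.

**Definition 10** *Fix a predictor $G$ and an integer $p\ge1$. We define the following by recursion on $s$.*

- *An object $x\in R_0$ is* free over $\Gamma$ *if $x\notin G^*(\Gamma)$.*
- *A countable set $D\subseteq R_s$ is* rich over $\Gamma$ *if, for every $k$, there are $x_1,\dots,x_k\in D$ with each $x_j$ free over $\Gamma\cup\{x_i:i\ne j\}$.*
- *An object $y\in R_{s+1}$ is* free over $\Gamma$ *if there are sets $D_1,\dots,D_p$ of terms of $y$ with each $D_r$ rich over $\Gamma\cup\bigcup_{q\ne r}D_q$.*

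The $p$ sets in the last clause let the adversary use a separate set for each round of the interaction.

**Lemma 11** *Suppose that, for all $G$, $p$ and $d$, there are $y_1,\dots,y_d\in R_{t-1}$ with each $y_j$ free over $\{y_i:i\ne j\}$. Then every algorithm with a finite budget has expected reward at most $3/4$ on some member of $\mathcal F_t$.*

**Proof** Fix an algorithm with budget $M\ge1$. Put $d=2M$ and $p=M+1$.

*The predictor.* As in Hanneke and Yang (2023), we collect the reals that the algorithm might guess. For a finite set $v$ of objects, let $V(v)$ consist of the rationals in $[0,1]$ and the codes of all lists whose objects belong to $v$. Let $G(v)$ be the set of $w\in R_0$ such that, for some $\rho\in V(v)^M$,
$$\mathbb P\big(X(\rho)\text{ is an answer }(n,W)\text{ with }w\in W\big)>0.\tag{2}$$
For fixed $\rho$ and $\delta>0$, only finitely many $w$ give probability at least $\delta$. Otherwise, by Fatou's lemma, $W$ would be infinite with probability at least $\delta$. Since $V(v)$ is countable, so is $G(v)$.

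*The instance.* We choose integers $0=K_0<K_1<\dots<K_p$ in stages. Call a node or arm *$K$-bounded* if all entries of its shape are at most $K$. The arm $\star$ counts as $K$-bounded for every $K$. After stage $r$, exactly the $K_r$-bounded nodes will be labelled.

Each labelled node $\nu$ receives a context $\Gamma_\nu$ over which $z(\nu)$ is free. If $\nu$ is not a leaf, we also fix sets $D^\nu_1,\dots,D^\nu_p$ witnessing this. To begin, label the roots by $y_1,\dots,y_d$, and let the context of each root consist of the labels of the other roots.

At stage $r$, the rewards of the $K_{r-1}$-bounded arms form a finite set, which is already determined. Choose $K_r>K_{r-1}$ so that, with probability at least $1-1/(2p)$, the arm $X(\rho)$ is $K_r$-bounded for every sequence $\rho$ of $r-1$ such rewards.

Now work down from the roots. For each labelled non-leaf $\nu$ and each $q\le r$, consider the finitely many children of $\nu$ with level in $(K_{q-1},K_q]$. If they are not yet labelled, label them by a tuple $x_1,\dots,x_k$ given by the richness of $D_q^\nu$. Give the $j$-th of them the context
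$$\Gamma_\nu\ \cup\ \bigcup_{q'\ne q}D^\nu_{q'}\ \cup\ \{x_i:i\ne j\}.$$
After stage $p$, label each remaining node by the first term of its parent's label. This defines an instance.

The construction has the following property.

> $(*)$ Let $\nu$ be a $K_p$-bounded leaf, and let $\nu'$ be a $K_p$-bounded node other than $\nu$ and its ancestors. Then $z(\nu')\in\Gamma_\nu^\downarrow$.

To see this, follow the paths from the roots to $\nu$ and to $\nu'$. Let $\pi$ and $\pi'$ be their nodes at the first depth where they differ. These are two roots or two siblings, so $z(\pi')\in\Gamma_\pi\subseteq\Gamma_\nu$. The label $z(\nu')$ is obtained from $z(\pi')$ by taking terms zero or more times.

*The run.* By a union bound and induction on $r$, with probability at least $1/2$ the $r$-th arm is $K_r$-bounded for every $r\le p$. This includes the returned arm. There are finitely many events of the form (2) in which $w$ labels a $K_p$-bounded leaf and $\rho$ consists of rewards of $K_p$-bounded arms. Discard those that have probability zero, and consider any remaining run in which all the arms are bounded as above.

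If the returned arm is not an answer, its reward is at most $1/2$. Suppose it is $(n,W)$, and let $v$ be the set of labels revealed during the run. All observed rewards lie in $V(v)$. Hence every leaf $\nu$ of shape $n$ with $z(\nu)\in W$ satisfies $z(\nu)\in G(v)$. Since $z(\nu)$ is free over $\Gamma_\nu$, we have $v\not\subseteq\Gamma_\nu^\downarrow$. By $(*)$, some probe revealed $\nu$ or one of its ancestors.

One probe does this for at most a $1/d$ fraction of the leaves of shape $n$. The reward is therefore at most $M/d=1/2$. As this holds with probability at least $1/2$, the expected reward is at most $3/4$. ∎

### 5.2. Constructing Free Objects

Fix $G$ and $p$.

**Definition 12** *Let $\kappa\le\lambda$ be infinite cardinals. A* $(\kappa,\lambda)$-supply of objects *in $R_s$ is a family of at most $\lambda$ objects in $R_s$ with the following property: for any collection of at most $\kappa$ contexts, some member is free over each of them. A* $(\kappa,\lambda)$-supply of sets *in $R_s$ is defined in the same way, using countable subsets of $R_s$ and richness.*

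*A* chain *is a sequence $Y_1,Y_2,\dots$ of supplies of the same kind, where $Y_j$ is a $(\kappa_{j-1},\kappa_j)$-supply.*

The next lemma is the standard argument for finding free sets in a product of increasing cardinals. Adjoining a set to a context means adjoining its elements.

**Lemma 13** *Let $Y_1,\dots,Y_k$ be a chain, and fix at most $\kappa_0$ contexts. There are $y_j\in Y_j$ such that, for each given context $\Gamma$, every $y_j$ is free (respectively, rich) over $\Gamma$ with all $y_i$, $i\ne j$, adjoined.*

**Proof** Choose $y_k,y_{k-1},\dots,y_1$ in this order. At step $j$, consider the contexts obtained from a given $\Gamma$ by adjoining $y_{j+1},\dots,y_k$ and one arbitrary member of each of $Y_1,\dots,Y_{j-1}$. There are at most $\kappa_{j-1}$ such contexts. Choose $y_j\in Y_j$ free (respectively, rich) over all of them. ∎

**Lemma 14**

1. *If $\kappa^+\le\mathfrak c$, there is a $(\kappa,\kappa^+)$-supply of objects in $R_0$.*
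2. *An infinite chain of supplies of objects in $R_s$, with all $\kappa_j\le\mu$ for a singular $\mu$ of countable cofinality, yields a $(\kappa_0,\operatorname{cov}(\mu))$-supply of sets in $R_s$.*
3. *A chain of $p$ supplies of sets in $R_s$ yields a $(\kappa_0,\kappa_p)$-supply of objects in $R_{s+1}$.*

**Proof** For (1), take any $\kappa^+$ reals. At most $\kappa$ of them are excluded by $\kappa$ contexts.

For (2), take a cofinal family of at most $\operatorname{cov}(\mu)$ countable subsets of $\bigcup_jY_j$. Given the contexts, Lemma 13 provides a suitable $k$-tuple for each $k$. Some member of the family contains all these tuples, and is therefore rich over each context.

For (3), take one enumeration of $D_1\cup\dots\cup D_p$ for each choice of nonempty $D_j\in Y_j$, and apply Lemma 13. ∎

**Proof of Theorem 2** Theorem 9 gives one direction. For the other, suppose $\mathfrak c\ge\aleph_{\omega^t}$, and fix $G,p,d$. We claim that, for all $s<t$ and $\beta<\omega^t$, there is an $(\aleph_\beta,\aleph_\gamma)$-supply of objects in $R_s$ with $\gamma<\beta+\omega^{s+1}$. We use the fact that $\beta\le\gamma<\beta+\omega^j$ implies $\gamma+\omega^j=\beta+\omega^j$.

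For $s=0$, the claim is Lemma 14(1). Assume it for $s$, where $s+1<t$. Repeated application gives an infinite chain that starts at $\aleph_\beta$ and stays below
$$\mu=\aleph_{\beta+\omega^{s+1}}<\aleph_{\omega^t}.$$
By Lemma 14(2) and (H), there is an $(\aleph_\beta,\aleph_\gamma)$-supply of sets in $R_s$ with
$$\gamma<\beta+\omega^{s+1}+\omega<\beta+\omega^{s+2}.$$
This holds for every $\beta<\omega^t$. We can therefore form a chain of $p$ such supplies that starts at $\aleph_\beta$ and stays below $\aleph_{\beta+\omega^{s+2}}$. Lemma 14(3) completes the induction.

The claim for $s=t-1$ gives a chain of $d$ supplies of objects in $R_{t-1}$. Lemma 13, applied with the empty context, verifies the hypothesis of Lemma 11. ∎

## 6. The Exact Condition for $\mathcal F_2$

Lemma 14(2) can produce a family that is too large when (H) fails. For sets of reals, we replace it using two ZFC theorems of Shelah (1994). Proofs appear in Abraham and Magidor (2010, Sections 2, 3 and 5). Neither theorem restricts the size of the continuum.

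**Possible cofinalities.** *Let $\delta$ be a countable limit ordinal, $\mu=\aleph_\delta$, and $A=\{\aleph_{\alpha+1}:\alpha<\delta\}$. For every regular $\lambda$ with $\mu<\lambda\le\operatorname{cov}(\mu)$, there is a nonprincipal ultrafilter $U$ on $A$ such that $\prod A/U$ has cofinality $\lambda$.*

This combines the theorem that $\operatorname{pcf}(A)$ is an interval of regular cardinals with the equality $\max\operatorname{pcf}(A)=\operatorname{cov}(\mu)$.

**Club guessing.** *For every regular $\lambda\ge\aleph_2$, there is a family of $\lambda$ subsets of $\lambda$, each of order type $\omega$, such that every closed unbounded subset of $\lambda$ contains one of them.*

Using bounds in a product of cardinals to find free sets is a familiar device in work on the free subset problem (see Shelah, 1980). Here we need a small family of countable sets, chosen before the contexts are known.

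**Lemma 15** *Let $\mu=\aleph_\delta<\mathfrak c$, where $\delta$ is a countable limit ordinal. Let $\lambda$ be regular, with $\mu<\lambda\le\operatorname{cov}(\mu)$. Then for every infinite $\kappa<\lambda$ there is a $(\kappa,\lambda)$-supply of sets in $R_0$.*

**Proof** Identify $\mu$ with a subset of $R_0$. Take $A$ and $U$ as above, and let $(g_\xi)_{\xi<\lambda}$ be increasing and cofinal in $\prod A$ modulo $U$. For each member $c$ of a club guessing family on $\lambda$, put
$$D_c=\bigcup_{\xi\in c}\operatorname{ran}g_\xi.$$
We show that these countable sets form the required supply.

Fix a context $\Gamma$. For $\theta\in A$, let $\theta^-$ be its cardinal predecessor. For a finite $e\subseteq\lambda$, define
$$h_e(\theta)=\sup\bigcup\Big\{G^*(\Gamma\cup u)\cap\theta\ :\ u\subseteq\theta^-\cup\bigcup_{\xi\in e}\operatorname{ran}g_\xi,\ u\text{ finite}\Big\}.$$
This is a supremum of at most $\theta^-$ ordinals below the regular cardinal $\theta$. Hence $h_e\in\prod A$, and we may choose $\zeta(e)<\lambda$ with $h_e<_Ug_{\zeta(e)}$. The set
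$$C_\Gamma=\{\xi<\lambda:\zeta(e)<\xi\text{ for every finite }e\subseteq\xi\}$$
is closed and unbounded.

We claim that $D_c$ is rich over $\Gamma$ whenever $c\subseteq C_\Gamma$. Given $k$, choose $\xi_1<\dots<\xi_k$ in $c$. The inequalities
$$g_{\xi_j}(\theta)>h_{\{\xi_1,\dots,\xi_{j-1}\}}(\theta),\qquad j=1,\dots,k,\tag{3}$$
hold simultaneously on a set in $U$. This set is infinite, since $U$ is nonprincipal. Choose $\theta_1>\dots>\theta_k$ in it, and put $x_j=g_{\xi_j}(\theta_j)\in D_c$.

Fix $j$. For $i<j$, we have $x_i\in\operatorname{ran}g_{\xi_i}$. For $i>j$, we have $x_i<\theta_i\le\theta_j^-$. Thus $u=\{x_i:i\ne j\}$ is one of the sets in the definition of $h_{\{\xi_1,\dots,\xi_{j-1}\}}(\theta_j)$. Since $x_j<\theta_j$, inequality (3) gives $x_j\notin G^*(\Gamma\cup u)$. This proves the claim.

Given at most $\kappa<\lambda$ contexts, the intersection of their sets $C_\Gamma$ is closed and unbounded. It contains some $c$ from the guessing family, and $D_c$ is rich over each of the contexts. ∎

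**Proof of Theorem 1** Let $E$ be the set of infinite $\kappa<\mathfrak c$ with $\operatorname{cov}(\kappa)>\kappa$.

*(2) implies (3).* Every $\aleph_{\omega\cdot j}<\mathfrak c$ with $1\le j<\omega$ belongs to $E$. So if $E$ is finite, then $\mathfrak c<\aleph_{\omega^2}$. If (H) failed at $\mu$, then for every finite $j$ we would have
$$\mu^{+j}<\operatorname{cov}(\mu)\le\min(\mathfrak c,\operatorname{cov}(\mu^{+j})),$$
and $E$ would be infinite.

*(3) implies (2).* Each infinite $\kappa<\mathfrak c$ has the form $\mu^{+j}$, where $j$ is finite and $\mu$ is either $\aleph_0$ or one of finitely many singular cardinals. We have $\operatorname{cov}(\mu^{+j})\le\max(\mu^{+j},\operatorname{cov}(\mu))$. By (H), each $\mu$ contributes only finitely many members to $E$.

*(3) implies (1).* This is Theorem 9.

*(1) implies (3).* Suppose (3) fails. Then Lemma 15 applies to infinitely many cardinals $\lambda_1<\lambda_2<\cdots$, as follows.

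- If $\mathfrak c\ge\aleph_{\omega^2}$, take $\lambda_j=\aleph_{\omega\cdot j+1}$, with $\mu=\aleph_{\omega\cdot j}$.
- If (H) fails at $\mu$, take $\lambda_j=\mu^{+j}$, with this same $\mu$ for every $j$.

Fix $G,p,d$ and put $\lambda_0=\aleph_0$. Lemma 15 gives a chain of $(\lambda_{j-1},\lambda_j)$-supplies of sets in $R_0$. Applying Lemma 14(3) to consecutive groups of $p$ of them gives a chain of $d$ supplies of objects in $R_1$. By Lemmas 13 and 11, $\mathcal F_2$ is not learnable. ∎

For the corollaries, recall that ccc forcing preserves cardinals and the function $\operatorname{cov}$. The latter holds because every name for a countable set of ordinals is forced to be contained in one countable set of the ground model. Also, adding $\lambda$ Cohen reals makes $\mathfrak c=\lambda$ whenever $\lambda^{\aleph_0}=\lambda$ (Jech, 2003).

**Proof of Corollary 3** Add $\aleph_{\omega^t+1}$ Cohen reals to a model of GCH. The extension satisfies $\mathfrak c=\aleph_{\omega^t+1}$, and $\operatorname{cov}(\mu)\le\mu^+$ for every $\mu$. So (H) holds, and Theorem 2 applies. ∎

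**Proof of Corollary 4** For (1), put $\lambda=\aleph_{\omega\cdot2+1}$. Adding $\lambda$ Cohen reals to a model of GCH gives a model of $T$ and (H). There $\mathcal F_2$ is learnable by Theorem 1.

In the other direction, Shelah (1983) obtained from a supercompact cardinal a model in which $\aleph_\omega$ is a strong limit and $2^{\aleph_\omega}=\lambda$. In that model,
$$\lambda=\aleph_\omega^{\aleph_0}=\operatorname{cov}(\aleph_\omega)\cdot2^{\aleph_0}.$$
Since $2^{\aleph_0}<\aleph_\omega$, we have $\operatorname{cov}(\aleph_\omega)=\lambda$. Moreover, $\lambda^{\aleph_0}=\lambda$. Adding $\lambda$ Cohen reals gives a model of $T$ in which (H) fails at $\aleph_\omega$. There $\mathcal F_2$ is not learnable.

For (2), suppose $0^\sharp$ does not exist, and let $\mu$ be singular. By Jensen's covering theorem (Jech, 2003, Chapter 18), every countable subset of $\mu$ is contained in a constructible subset of $\mu$ of size $\aleph_1$. There are at most $\mu^+$ constructible subsets of $\mu$, and $\operatorname{cov}(\aleph_1)=\aleph_1$. Hence $\operatorname{cov}(\mu)\le\mu^+$, and (H) holds. Under $T$, Theorem 1 then shows that $\mathcal F_2$ is learnable. ∎

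## 7. Open Problems

**Exact Conditions at Greater Depth:** For $t\ge3$, our equivalence assumes (H). Theorem 1 suggests that the general condition involves the topology that the pcf operation induces on sets of regular cardinals.

> Is learnability of $\mathcal F_t$ characterized in ZFC by the Cantor–Bendixson ranks of these spaces below the continuum?

**Thresholds Beyond $\aleph_{\omega^\omega}$:** Our algorithm spends one more adaptive query on each increase of $t$, so it does not extend to transfinite depth with a bounded budget.

> Is there a Borel-parametrized class which, in Cohen extensions of $L$, is learnable exactly when $\mathfrak c<\aleph_\alpha$, for some $\alpha>\omega^\omega$?

**Large Cardinal Strength Without a Bound on the Continuum:** In Corollary 4, the consistency strength comes from non-learnability together with the value of $\mathfrak c$.

> Is there an explicit Borel-parametrized class whose non-learnability is consistent relative to large cardinals and, by itself, implies that $0^\sharp$ exists?
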